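\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Up}{\textsc{Up}}
\newcommand{\Down}{\textsc{Down}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\nz}{nz}
\DeclareMathOperator{\fl}{fl}

\begin{document}

\title{Value Iteration with Rounding: Quasi-polynomial Universal Grids for Markov Chains, MDPs, and Turn-based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Value Iteration with Rounding}
\institute{}
\maketitle

\begin{abstract}
Value Iteration (VI) approximates values in Markov chains (MCs) and Markov decision processes (MDPs) by local Bellman updates, and it may need exponentially many of them.
Guessing values reduces the number of updates, but verifying a guess involves numbers with linearly many bits.
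We ask how many different numbers must be available as guesses if they are fixed before the model is seen.
For reachability in $n$-state models with fair coins and a fixed error of at most $1/100$, the answer is $n^{\Theta(\log n)}$.
First, we show that numbers with $O(\log n)$ nonzero signed digits suffice, even for turn-based stochastic games.
Consequently, ordinary VI, started from zero and rounded up to these numbers, stops after $(n\log(2/\delta)/\eps)^{O(\log n)}$ updates with a verified upper bound within $\eps$ of the reachability value, where $\delta$ is the smallest transition probability.
It needs no preprocessing, no recursion, and no particular update order.
Second, for $2^{-n^{1/4}}\le\eps\le1/100$, every fixed set of numbers that achieves error $\eps$ on all fair-coin MCs forces $(n/\eps)^{\Omega(\log n)}$ updates of this iteration.
Finally, for MDPs without end components outside the target, restarts make the dependence on $1/\eps$ logarithmic.
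\end{abstract}

\section{Introduction}

\paragraph{Models and Objectives.}
A Markov chain (MC) moves at random among finitely many states.
In a Markov decision process (MDP) a controller chooses the move at some states, and in a turn-based stochastic game two opposing controllers do so.
We consider the expected total of nonnegative weights.
This objective includes weighted reachability and stochastic shortest path (SSP).
Throughout, $n$ bounds the number of states and $\delta$ is a lower bound on the positive transition probabilities.

\paragraph{Value Iteration.}
Value Iteration (VI) stores one number per state and repeatedly recomputes it from the numbers at the successors~\cite{CH08}.
This operation is a Bellman update.
Plain VI and its interval, sound, and optimistic variants~\cite{HM18,QK18,HK20} have exponential worst cases already on MCs.

\paragraph{Guessing and Precision.}
A guessed vector that no Bellman update increases is an upper bound on the value.
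Optimistic VI~\cite{HK20} and fixed point certificates~\cite{CQSWWZ25} rest on this test.
Chatterjee, JafariRaviz, Saona, and Svoboda~\cite{CJSS25} guess the values of $O(\sqrt n)$ states of an MC by nested binary search.
For weights at most one, they reach error $\eps$ with $(n\log(1/\eps)/\delta)^{O(\sqrt n)}$ Bellman updates.
To verify a guess they solve the rest of the MC to precision about $\delta^n\eps$, and they point out that classic VI also meets numbers as small as $\delta^n$.
The guesses are thus verified on a scale with exponentially many points.

\paragraph{Question.}
How many of these points are needed?
Call a finite set of numbers a \emph{grid}.
We look for one grid, fixed in advance, on which every $n$-state model has an accurate guess that passes the test above.
This is also a question about running time.
If every update is rounded up to the grid, then VI finds the least such guess by itself, and no state visits a grid point twice.
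Fixed-point and floating-point grids must have $2^{\Omega(n)}$ points (Remark~\ref{rem:float}), so a small grid requires a different number format.

\paragraph{Our Contribution.}
A floating-point number keeps a fixed count of leading digits.
We use signed digits and keep a fixed count of leading \emph{nonzero} digits.
\begin{itemize}
\item \emph{Quasi-polynomial VI by rounding.}
Keeping $O(\log n)$ nonzero digits in a base of order $(n\log n)/\eps$ suffices for all turn-based stochastic games with weights in $[0,1]$.
Rounded VI then stops after $(n\log(2/\delta)/\eps)^{O(\log n)}$ updates.
The error is $\eps$ for reachability, and a factor $1+\eps$ plus an additive $\eps$ in general.
See Theorem~\ref{thm:upper}.
For reachability with fair coins and inverse-polynomial error, the result is a certificate with $O(\log^2 n)$ bits per state that can be checked in near-linear time.
The usual formats need $\Omega(n)$ bits for some entries.

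\item \emph{A matching lower bound.}
Let $2^{-n^{1/4}}\le\eps\le1/100$.
Every grid that gives error $\eps$ on all $n$-state fair-coin MCs has $(n/\eps)^{\Omega(\log n)}$ points.
Moreover, VI rounded up to this grid visits that many points on one fixed MC.
Hence, for fair coins, the optimal number of bits per value is $\Theta(\log n\cdot\log(n/\eps))$.
See Theorem~\ref{thm:lower}.

\item \emph{High precision for MDPs.}
For MDPs without end components outside the target, restarting rounded VI gives additive error $\eps$ after $(n\log(2/\delta))^{O(\log n)}\log(1/\eps)$ Bellman updates.
This lowers the exponent $\sqrt n$ of~\cite{CJSS25} to $\log n$.
After end components are collapsed, it also covers reachability in MDPs, which was left open there.
See Theorem~\ref{thm:restart}.
\end{itemize}

\paragraph{Related Works.}
The closest technique is due to Asadi and Chatterjee~\cite{AC26}.
They certify values of MDPs with succinct discount factors by applying a convex piecewise-linear function to the value vector.
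Its increments are the gaps between consecutive values, rescaled and truncated to a fixed relative precision.
We use this idea in Lemma~\ref{lem:compress}.
Truncating the gaps one by one leaves entries that are sums of up to $n$ short numbers.
Our additional step (Lemma~\ref{lem:embed}) perturbs the gaps jointly, so that every entry is a sum of $O(\log n)$ short numbers.
This is what yields a small grid, and hence an algorithm.

Rounding an increasing iteration up to a finite set is known in static analysis as widening with thresholds~\cite{BCC03}.
Sound floating-point VI rounds in the opposite direction~\cite{Har22}.
Sums of few floating-point numbers are a standard tool in exact geometric computation~\cite{She97}.
Our two bounds are a stochastic counterpart of succinct progress measures and universal trees for parity games~\cite{JL17,CDFJLP19}.
For mean-payoff games, universal graphs cannot give quasi-polynomial bounds~\cite{FGO20}.
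That result concerns signed weights and an exact threshold, so it does not apply here.
We are not aware of earlier work on the size of universal grids for stochastic models.

We claim no new running-time record for the models themselves.
MDPs are solvable by linear programming, and fixpoints of $\ell_\infty$-contractions can be found with polynomially many queries~\cite{CLY24}.
Recent preprints solve turn-based stochastic games in quasi-polynomial time~\cite{OAI26,SF26} and approximate even concurrent games in polynomial time~\cite{Conc26}.
Our results concern what VI itself achieves when only its number format is changed.
Note that coarse error is not an easy special case for games: fine approximation of simple stochastic games reduces to coarse approximation~\cite{DG09}.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are binary, $\NN$ contains zero, and vectors are compared entrywise.

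\paragraph{Games, MDPs, and MCs.}
A \emph{game} $G$ has a finite set of states $S=S_{\max}\sqcup S_{\min}\sqcup S_p\sqcup T$.
The states of $S_{\max}\cup S_{\min}$ are \emph{decision} states, those of $S_p$ are \emph{probabilistic}, and those of $T$ are \emph{targets}.
Each state $s\notin T$ has a nonempty set $E(s)$ of successors.
Each $s\in S_p$ has a distribution $P(s,\cdot)$ with support $E(s)$.
Edges have weights $w(s,s')\ge0$ and targets have weights $w(s)\ge0$.
A game is an \emph{MDP} if $S_{\max}$ or $S_{\min}$ is empty, and an \emph{MC} if both are.

For $n\ge2$ and $0<\delta\le1/2$, an \emph{$(n,\delta)$-game} has at most $n$ states, and all its positive transition probabilities are at least $\delta$.
We speak of \emph{fair coins} when $\delta=1/2$.
We put
\[
H:=(2/\delta)^n .
\]

\paragraph{Bellman Update and Value.}
For $x\in[0,\infty]^S$, define
\[
B(x)(s):=\begin{cases}
w(s) & s\in T,\\
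\max_{s'\in E(s)}\,\bigl(w(s,s')+x(s')\bigr) & s\in S_{\max},\\
\min_{s'\in E(s)}\,\bigl(w(s,s')+x(s')\bigr) & s\in S_{\min},\\
\sum_{s'\in E(s)}P(s,s')\bigl(w(s,s')+x(s')\bigr) & s\in S_p.
\end{cases}
\]
A \emph{Bellman update} evaluates $B(x)$ at one state.
The operator $B$ is monotone, and the \emph{value} $\val$ is its least fixpoint.
This is the optimal expected total weight of a play; see, e.g.,~\cite{CFKPS13}.
Weighted reachability is the case where all edge weights are zero.
SSP is the case where all weights are positive and $S_{\max}$ is empty.

\paragraph{Halting Games.}
A \emph{trap} is a nonempty set $C\subseteq S\setminus T$ that contains all successors of each of its probabilistic states and some successor of each of its decision states.
A game is \emph{halting} if it has no trap, that is, no end component outside $T$.
An MDP that maximizes weighted reachability becomes halting when its maximal end components are collapsed~\cite{HM18}.

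\paragraph{Certificates.}
A vector $x\in[0,\infty]^S$ is an \emph{upper certificate} if $B(x)\le x$.
It is a \emph{lower certificate} if it is finite and $x\le B(x)$.
The following fact is standard.

\begin{lemma}\label{lem:sound}
Every upper certificate satisfies $\val\le x$.
In a halting game, every lower certificate satisfies $x\le\val$.
\end{lemma}

\begin{proof}
The first claim is the Knaster--Tarski theorem.
For the second, suppose that the maximum of $x-\val$ is positive, and let $C$ be the set of states attaining it.
No target lies in $C$.
A probabilistic state of $C$ has all its successors in $C$.
A decision state of $C$ has a successor in $C$: take one that is optimal for $x$ at a maximizing state, and one that is optimal for $\val$ at a minimizing state.
So $C$ is a trap.
\qed\end{proof}

\paragraph{Grids.}
A \emph{grid} is a finite set $U\subseteq[0,\infty]$ containing $0$ and $\infty$.
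We write $\lceil t\rceil_U$ for the least element of $U$ that is at least $t$, and $\lfloor t\rfloor_U$ for the greatest one that is at most $t$.
A \emph{simple game} has fair coins, edge weights zero, and target weights in $\{0,1\}$.
A grid is \emph{$(n,\eps)$-universal} if every simple MC with at most $n$ states has an upper certificate $u\in U^S$ with $u\le\val+\eps$.
We restrict this definition to simple MCs because that strengthens the lower bound.
The grid that we construct serves all $(n,\delta)$-games with weights in $[0,1]$.

\begin{tcolorbox}
\paragraph{How Many Numbers Does VI Need?}
Determine the size of the smallest universal grid, and the number of updates that VI needs when it is rounded to a universal grid.
\end{tcolorbox}

\section{Rounded Value Iteration for Stochastic Games}
\label{sec:upper}

Algorithm~\ref{alg:main} defines rounded VI.
A \emph{step} is one iteration of a while loop, and the state $s$ may be chosen arbitrarily.
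Finding such a state takes at most $n$ Bellman updates.
The main result of this section is the following.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, let $\delta,\eps,\alpha\in(0,1/2]$, and put $L:=n\log(2/\delta)+\log(1/\alpha)$.
There is an explicit grid $U$, depending only on $n,\delta,\eps,\alpha$, with
\[
|U|\le (L/\eps)^{O(\log n)},
\]
such that the following holds for every $(n,\delta)$-game $G$ with weights in $[0,1]$.
\begin{enumerate}
\item[(a)] $\Up(G,U)$ returns an upper certificate $u$ with $\val\le u\le(1+\eps)\val+\alpha$.
\item[(b)] If $G$ is halting, then $\Down(G,U)$ returns a lower certificate $l$ with $(1-\eps)\val-\alpha\le l\le\val$.
\end{enumerate}
Both procedures stop after at most $n|U|$ steps, in every order of the steps.
Rounding a rational number to $U$ takes time polynomial in its length, $L$, and $\log(1/\eps)$.
\end{theorem}

For weighted reachability we have $\val\le1$.
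Taking both error parameters equal to $\eps/2$ then gives additive error $\eps$ on a grid of size $(n\log(2/\delta)/\eps)^{O(\log n)}$.
For SSP, taking $\alpha$ to be $\eps$ times the smallest weight gives relative error $2\eps$.

\begin{algorithm}[t]
\caption{Rounded Value Iteration}
\label{alg:main}
\begin{algorithmic}[1]
\Require Game $G$, grid $U$
\Procedure{Up}{$G,U$}
\State $x(s)\gets0$ for every state $s$
\While{some state $s$ has $B(x)(s)>x(s)$}
\State $x(s)\gets\lceil B(x)(s)\rceil_U$
\EndWhile
\State \Return $x$ \Comment{An upper certificate}
\EndProcedure
\Procedure{Down}{$G,U$}
\State $x(s)\gets\max(U\setminus\{\infty\})$ for every state $s$
\While{some state $s$ has $B(x)(s)<x(s)$}
\State $x(s)\gets\lfloor B(x)(s)\rfloor_U$
\EndWhile
\State \Return $x$ \Comment{A lower certificate}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Outline.}
We first observe that rounded VI finds the best certificate on its grid, so it is enough to prove that a good one exists.
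We then construct certificates on an equally spaced grid of exponential size.
Next, we define the sparse grid and show that any $n$ points can be moved onto it while every gap changes by a factor close to one.
Finally, we use this to move the certificates.

\subsection{Rounding Finds the Best Guess}

\begin{lemma}\label{lem:best}
For every grid $U$, both procedures stop after at most $n|U|$ steps.
$\Up$ returns the least upper certificate in $U^S$, and $\Down$ returns the greatest lower certificate in $U^S$.
\end{lemma}

\begin{proof}
A step of $\Up$ moves one entry to a strictly larger grid point.
This bounds the number of steps, and the final vector satisfies $B(x)\le x$.
Let $u\in U^S$ be any upper certificate.
Initially $x\le u$.
If $x\le u$, then $B(x)(s)\le B(u)(s)\le u(s)$, and so $\lceil B(x)(s)\rceil_U\le u(s)$ because $u(s)\in U$.
Hence $x\le u$ throughout.
The argument for $\Down$ is symmetric.
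\qed\end{proof}

In particular, rounding errors never have to be added up along the run.

\subsection{Certificates on an Equally Spaced Grid}

We use a variant of the levels of~\cite{HM18,CJSS25} that allows end components.

\begin{lemma}[Levels]\label{lem:levels}
The states of an $(n,\delta)$-game can be partitioned into levels $C_0=T,C_1,\dots,C_k$ with $k\le n$, such that each $C_i$ with $i\ge1$ has one of two types:
\begin{enumerate}
\item[(I)] $C_i$ is a single probabilistic state that has a successor in an earlier level;
\item[(II)] $C_i$ is strongly connected (possibly a single state), and every edge that leaves $C_i$ goes from a decision state to an earlier level.
\end{enumerate}
Put $h(s):=H-(2/\delta)^{n-i}$ for $s\in C_i$. Then $0\le h\le H-1$, and
\begin{align}
h(s)&\ge 1+\textstyle\sum_{s'}P(s,s')h(s') &&\text{if $s$ forms a level of type (I)},\label{eq:avg}\\
h(s)&\ge 1+h(s') &&\text{if $s'$ is in an earlier level than $s$}.\label{eq:drop}
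\end{align}
In a halting game, each level of type (II) is one decision state without a loop.
\end{lemma}

\begin{proof}
Build the levels in order.
If some unplaced probabilistic state has a placed successor, make it the next level.
Otherwise, the next level is a bottom strongly connected component of the graph induced by the unplaced states, and it has type (II).

The bounds on $h$ and inequality~\eqref{eq:drop} are immediate.
For~\eqref{eq:avg}, let $s\in C_i$.
It moves to an earlier level with probability at least $\delta$, so
\[
\textstyle\sum_{s'}P(s,s')h(s')\le H-\delta(2/\delta)^{n-i+1}=H-2(2/\delta)^{n-i}\le h(s)-1 .
\]
Finally, a level of type (II) that contains an edge is a trap, and a probabilistic state in such a level has all its edges inside it.
\qed\end{proof}

\begin{lemma}\label{lem:equal}
Consider an $(n,\delta)$-game $G$ and $\xi>0$.
\begin{enumerate}
\item[(a)] There is an upper certificate $y\le\val+\xi H$ with entries in $\xi\NN\cup\{\infty\}$.
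\item[(b)] If all weights are at most one, then every finite value is at most $H$.
\item[(c)] If $G$ is halting, then all values are finite, and there is a lower certificate $y\ge\val-\xi H$ with entries in $\xi\NN$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), delete the states of infinite value.
At each remaining minimizing state, keep only one edge that attains the minimum in $\val=B(\val)$.
No remaining edge leads to a deleted state, so the result is a game $G'$, and $\val$ is a fixpoint for it.
An upper certificate of $G'$, extended by $\infty$, is an upper certificate of $G$.
Apply Lemma~\ref{lem:levels} to $G'$.

We claim that on a level $C$ of type (II), the value is constant and all internal edges have weight zero.
Let $s$ minimize $\val$ on $C$.
For every successor $s'\in C$ we have $w(s,s')+\val(s')\ge\val(s)$.
Equality must hold.
At a decision state of $G'$, this is because $\val(s)\ge w(s,s')+\val(s')$ for all successors.
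At a probabilistic state, it is because $\val(s)$ is the average of these quantities and all successors lie in $C$.
Thus $w(s,s')=0$ and $s'$ is also a minimizer.
Strong connectivity proves the claim.

(a) Put $y:=\xi\lceil\val/\xi+h\rceil$, so that $\val+\xi h\le y\le\val+\xi(h+1)\le\val+\xi H$.
At a target, $y(s)\ge w(s)$.
At a level of type (I), inequality~\eqref{eq:avg} gives $B(y)(s)\le\val(s)+\xi h(s)\le y(s)$.
At a level of type (II), every edge satisfies $w(s,s')+y(s')\le y(s)$.
This follows from the claim for internal edges, and from~\eqref{eq:drop} for the others.

(b) By the claim, \eqref{eq:avg}, and~\eqref{eq:drop}, the vector $1+h$ is an upper certificate of $G'$, and it is at most $H$.

(c) Apply Lemma~\ref{lem:levels} to $G$ itself.
Now~\eqref{eq:avg} holds at every probabilistic state, and~\eqref{eq:drop} holds along every edge out of a decision state.
So $1+h$, multiplied by the largest weight, is a finite upper certificate, and $\val$ is finite.
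Put $y:=\max(0,\xi\lfloor\val/\xi-h\rfloor)$.
Then $y\ge\val-\xi(h+1)\ge\val-\xi H$.
By~\eqref{eq:avg} and~\eqref{eq:drop}, $B(y)\ge\val-\xi h$.
Also $B(y)\ge0$, so $B(y)\ge y$.
\qed\end{proof}

\subsection{The Sparse Grid}

Let $b\ge3$ be odd.
Every integer $z$ has a unique expansion $z=\sum_{j\ge0}z^{(j)}b^j$ with integer digits $|z^{(j)}|\le(b-1)/2$.
The integers with at most $m$ digits are those with $|z|<b^m/2$, and their order is the lexicographic order of their digit strings.
Let $\nz(z)$ be the number of nonzero digits.

\begin{lemma}\label{lem:digits}
(a) For all integers $z,z'$, we have $\nz(z\pm z')\le\nz(z)+\nz(z')$.
(b) For every real $t\ge b/2$ there is an integer $\fl(t)$ with $\nz(\fl(t))\le2$ and $|\fl(t)-t|\le t/b$.
\end{lemma}

\begin{proof}
(a) Negation negates every digit, so it suffices to add one nonzero digit to $z$.
This changes one position and may propagate a carry of $\pm1$.
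A position whose old digit is zero produces no carry.
Hence only the last position touched can turn from zero to nonzero.

(b) Choose $e\in\NN$ with $b^{e+1}/2\le t<b^{e+2}/2$, and let $m$ be an integer nearest to $t/b^e$.
Since $b^2$ is odd, $m<b^2/2$, so $m$ has at most two digits.
Put $\fl(t):=mb^e$.
The error is at most $b^e/2\le t/b$.
\qed\end{proof}

\begin{definition}[Sparse grid]\label{def:grid}
Given $n,\delta,\eps,\alpha$, put $q:=\lceil\log n\rceil+1$.
Let $b$ be the least odd integer with $b\ge8nq/\eps$, and let $N$ be the least integer with $b^{N-1}\ge4H/\alpha$.
The \emph{sparse grid} is
\[
U:=\bigl\{\,zb^{-N} : z\in\NN,\ z<b^{2N}/2,\ \nz(z)\le2q\,\bigr\}\cup\{\infty\}.
\]
\end{definition}

A finite grid point is given by at most $2q$ pairs, each consisting of one of $2N$ positions and one of $b-1$ nonzero digits.
Since $N=O(L)$ and $n\le L$,
\begin{equation}\label{eq:size}
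|U|\le(2Nb)^{2q}\le(L/\eps)^{O(\log n)} .
\end{equation}

\paragraph{Computing the Rounding.}
To round $t$ up, expand $z:=\lceil tb^N\rceil$.
If $z\ge b^{2N}/2$, the answer is $\infty$.
Otherwise, if $\nz(z)\le2q$, the answer is $zb^{-N}$.
In the remaining case, consider the most significant position at which the next grid point differs from $z$.
Its digit there is either the next larger digit or zero.
It continues with as many digits $-(b-1)/2$ as are allowed, and then with zeros.
This leaves at most $4N$ candidates.
The answer is the least one that lies in $U$ and exceeds $zb^{-N}$, or $\infty$ if there is none.
Rounding down is symmetric, with overflow sent to the largest finite point.

\medskip
The next lemma is the reason why $O(\log n)$ nonzero digits suffice.

\begin{lemma}[Sparse embedding]\label{lem:embed}
Let $1\le k\le n$, and let $0=c_0<c_1<\dots<c_k$ be reals with $c_i-c_{i-1}\ge b$ for all $i$.
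There are integers $0=z_0<z_1<\dots<z_k$ with $\nz(z_i)\le2q$ and
\[
\left|\frac{z_i-z_{i-1}}{c_i-c_{i-1}}-1\right|\le\frac{2q}{b}\qquad(1\le i\le k).
\]
\end{lemma}

\begin{proof}
Put $z_0:=0$ and $z_k:=\fl(c_k)$.
We bisect the index interval $[0,k]$ recursively, giving it depth one.
All depths are at most $q$.
For an interval $[i,j]$ of depth $t$, we maintain
\[
\nz(z_i),\,\nz(z_j)\le2t
\qquad\text{and}\qquad
(1-1/b)^t\le\sigma:=\frac{z_j-z_i}{c_j-c_i}\le(1+1/b)^t .
\]
This holds for $[0,k]$ by Lemma~\ref{lem:digits}(b).

Suppose $j-i\ge2$, and let $m:=\lfloor(i+j)/2\rfloor$.
Put $\Delta:=\sigma(c_m-c_i)$ and $\Delta':=\sigma(c_j-c_m)$, so that $\Delta+\Delta'=z_j-z_i$.
Both are at least $b/2$, because $\sigma\ge1-q/b\ge1/2$.
We measure the new point from the nearer endpoint:
\[
z_m:=\begin{cases} z_i+\fl(\Delta) & \text{if }\Delta\le\Delta',\\ z_j-\fl(\Delta') & \text{otherwise.}\end{cases}
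\]
By Lemma~\ref{lem:digits}, $\nz(z_m)\le2t+2$.
The lengths $z_m-z_i$ and $z_j-z_m$ differ from $\Delta$ and $\Delta'$, respectively, by at most $\min(\Delta,\Delta')/b$.
So the invariant holds for both halves.

Each $[i-1,i]$ occurs in the recursion.
We conclude using $(1-1/b)^q\ge1-q/b$ and $(1+1/b)^q\le e^{q/b}\le1+2q/b$.
\qed\end{proof}

\subsection{Moving Certificates to the Sparse Grid}

A concave change of scale preserves upper certificates, and strict concavity leaves room to perturb each gap.
This is the idea of~\cite{AC26} mentioned in the introduction.
We spend that room on Lemma~\ref{lem:embed}.

\begin{lemma}\label{lem:compress}
Let $U$ be the sparse grid and put $\xi:=2b^{1-N}$.
Consider a game with at most $n$ states and a vector $y$ whose finite entries lie in $\xi\NN\cap[0,2H]$.
\begin{enumerate}
\item[(a)] If $y$ is an upper certificate, then there is an upper certificate $u\in U^S$ with $u\le(1+\eps)y$.
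\item[(b)] If $y$ is a lower certificate, then there is a lower certificate $l\in U^S$ with $l\ge(1-\eps)y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_1<\dots<a_k$ be the distinct positive finite entries of $y$, and put $a_0:=0$.
If $k=0$, then $y\in U^S$ already, so assume $1\le k\le n$.
Put $\theta:=\eps/(2n)$.

(a) Define slopes $\sigma_i:=1+(2(n-i)+1)\theta$ for $1\le i\le k$.
They lie in $[1+\theta,1+\eps-\theta]$ and decrease by $2\theta$ at each index.
Define $c_0:=0$ and
\[
c_i:=c_{i-1}+\sigma_i(a_i-a_{i-1})b^N .
\]
Then $c_i-c_{i-1}\ge2b\sigma_i\ge b$, so Lemma~\ref{lem:embed} gives integers $z_i$.
Let $\varphi$ be the piecewise-linear function with $\varphi(a_i)=z_ib^{-N}$, slope one beyond $a_k$, and $\varphi(\infty)=\infty$.
Its slope on $[a_{i-1},a_i]$ differs from $\sigma_i$ by at most $2q\sigma_i/b\le4q/b\le\theta$.
Hence the slopes of $\varphi$ are nonincreasing and lie in $[1,1+\eps]$.

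Put $u:=\varphi\circ y$.
Since $\varphi(0)=0$, we have $u\le(1+\eps)y$.
The finite entries of $u$ are at most $3H<b^N/2$, so $u\in U^S$.
We claim that
\begin{equation}\label{eq:jensen}
B(\varphi\circ y)\le\varphi\circ B(y).
\end{equation}
The slopes are at least one, so $w+\varphi(t)\le\varphi(w+t)$ for all $w,t\ge0$.
With $t=0$, this gives~\eqref{eq:jensen} at targets.
At decision states, apply it to every edge and use that the increasing function $\varphi$ commutes with maximum and minimum.
At probabilistic states, apply it to every edge and then use Jensen's inequality for the concave function $\varphi$.
Finally, $B(y)\le y$ and~\eqref{eq:jensen} give $B(u)\le u$.

(b) Use the slopes $\sigma_i:=1-(2(n-i)+1)\theta$.
They are at least $1/2$, so again $c_i-c_{i-1}\ge b$.
The slopes of the resulting $\varphi$ are nondecreasing and lie in $[1-\eps,1]$.
Thus $\varphi$ is increasing and convex, and $w+\varphi(t)\ge\varphi(w+t)$.
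Inequality~\eqref{eq:jensen} is reversed, and $l:=\varphi\circ y$ is as required.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Take the sparse grid.
Its size is bounded by~\eqref{eq:size}, and the rounding was described above.
For $\xi=2b^{1-N}$, the choice of $N$ gives $\xi H\le\alpha/2$.
By Lemma~\ref{lem:equal}(b), all finite values are at most $H$.
This is the only use of the upper bound on the weights.

For (a), Lemma~\ref{lem:equal}(a) gives an upper certificate $y$ with $\val\le y\le\val+\alpha/2$.
Its finite entries lie in $\xi\NN\cap[0,2H]$.
Lemma~\ref{lem:compress}(a) turns it into an upper certificate in $U^S$ that is at most $(1+\eps)\val+\alpha$.
By Lemma~\ref{lem:best}, the output of $\Up$ is an upper certificate below this one.
By Lemma~\ref{lem:sound}, the output is at least $\val$.
Part (b) follows in the same way from Lemmas~\ref{lem:equal}(c) and~\ref{lem:compress}(b).
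\qed\end{proof}

\begin{corollary}[Short certificates]\label{cor:short}
Let $n^{-O(1)}\le\eps\le1/2$.
Every simple game with $n$ states and $m$ edges has an upper certificate within $\eps$ of the value that uses $O(\log^2n)$ bits per state.
It can be checked in time $(n+m)(\log n)^{O(1)}$.
If the game is halting, it also has such a lower certificate.
\end{corollary}

\begin{proof}
Here $b$ and $N$ are polynomial in $n$.
Store each entry as the list of its $O(\log n)$ nonzero digits with their positions.
Each test compares $x(s)$ with $0$, $1$, or some $x(s')$, or it compares $x(s)+x(s)$ with $x(s')+x(s'')$.
By the proof of Lemma~\ref{lem:digits}(a), adding a digit touches only nonzero positions and one more.
Comparison is lexicographic.
So each test takes polylogarithmic time on the lists.
\qed\end{proof}

\section{Lower Bound for MCs}
\label{sec:lower}

The \emph{restart chain} $M_n$ is the usual slow example for VI.
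Its states are $1,\dots,n$, and $n$ is a target of weight one.
Each state $i<n$ moves to $i+1$ or to $1$, with probability $1/2$ each.
All edge weights are zero, so all values equal one.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $\eps$ with $2^{-n^{1/4}}\le\eps\le1/100$.
If $U$ is $(n,\eps)$-universal, then in every run of $\Up(M_n,U)$ the entry $x(1)$ takes at least $(n/\eps)^{c\log n}$ different values.
In particular, $|U|\ge(n/\eps)^{c\log n}$.
\end{theorem}

Simple MCs are $(n,\delta)$-games for every $\delta\le1/2$.
So, for reachability and this range of $\eps$, the bounds of Theorem~\ref{thm:upper}(a) on size and steps are optimal up to the constant in the exponent whenever $\log(1/\delta)\le n^{O(1)}$.

\paragraph{Outline.}
We first show that a universal grid contains an almost isometric copy of every small point set.
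We then show that the run on $M_n$ cannot jump over these copies.
Finally, we bound the size of any set that contains so many copies.

\subsection{Certificates Preserve Distances}

In this section, $Q=2^\ell$ for an integer $\ell\ge2$.
The next proof uses the standard simulation of rational probabilities by coins; cf.~\cite{ZP96}.

\begin{lemma}\label{lem:rigid}
Let $U$ be $(n,\eps)$-universal.
Let $A\subseteq\{0,\dots,Q\}$ contain $0$ and $Q$, and suppose $9\ell|A|\le n$.
Then there is a map $f\colon A\to\mathbb{R}$ such that $f(a)/Q\in U$ and $a\le f(a)\le a+\eps Q$ for all $a\in A$, and
\begin{equation}\label{eq:chord}
1-4\eps\le\frac{f(a')-f(a)}{a'-a}\le1+4\eps
\end{equation}
for all $a<a'$ in $A$ with $Q/4\le a\le3Q/4$.
\end{lemma}

\begin{proof}
We build a simple MC with a state $s_a$ for each $a\in A$.
The states $s_0$ and $s_Q$ are targets of weights zero and one.
Let $a^-<a<a^+$ be consecutive in $A$.
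From $s_a$, toss $\ell$ coins to obtain a uniform $X\in\{0,\dots,Q-1\}$.
Move to $s_{a^+}$ if $X\le a-a^--1$.
Otherwise, move to $s_{a^-}$ if $X\le a^+-a^--1$, and return to $s_a$ if not.
Generate the bits of $X$ starting from the most significant one.
It suffices to remember whether the current prefix is below, equal to, or above the prefix of each of the two thresholds.
This takes at most nine states per bit, so the MC has at most $9\ell|A|$ states.

The induced walk on $A$ moves to $a^+$ with probability $(a-a^-)/Q$, and to $a^-$ with probability $(a^+-a)/Q$.
It is a martingale that is absorbed almost surely, so $\val(s_a)=a/Q$.
Take an upper certificate $u\le\val+\eps$ with entries in $U$, and put $f(a):=Qu(s_a)$.
Then $a\le f(a)\le a+\eps Q$.
Applying $B(u)\le u$ along the $\ell$ tosses gives
\[
(a^+-a^-)f(a)\ge(a-a^-)f(a^+)+(a^+-a)f(a^-).
\]
So the piecewise-linear interpolation of $f$ is concave.
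For $a<a'$ as in the statement, concavity gives
\[
1-\frac{\eps Q}{Q-a}\le\frac{f(Q)-f(a)}{Q-a}\le\frac{f(a')-f(a)}{a'-a}\le\frac{f(a)-f(0)}{a}\le1+\frac{\eps Q}{a},
\]
which implies~\eqref{eq:chord}.
\qed\end{proof}

\begin{remark}[Usual formats]\label{rem:float}
Take $A=\{0,Q/2,Q/2+1,Q\}$ and $\ell=\lfloor n/36\rfloor$, with $\eps\le1/100$.
In the MC above, every upper certificate within $\eps$ of the value has two distinct entries near $1/2$ at distance $2^{-\Omega(n)}$.
Fixed-point numbers, floating-point numbers, and fractions all need $\Omega(n)$ bits to represent such a pair.
\end{remark}

\subsection{The Iteration Visits Every Copy}

\begin{definition}[Copy]
A set $V\subseteq\mathbb{R}$ \emph{contains an $\eta$-copy} of a set $K\subseteq\mathbb{R}$ if there is a map $g\colon K\to V$ with $|g(a')-g(a)-(a'-a)|\le\eta(a'-a)$ for all $a<a'$ in $K$.
\end{definition}

\begin{lemma}\label{lem:visit}
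Let $U$ be $(n,\eps)$-universal with $\eps\le1/100$.
Fix a run of $\Up(M_n,U)$, and let $V$ be the set of finite values taken by $Q\,x(1)$.
Let $K$ be a set of at least two integers in $[Q/4,Q/2]$, any two at distance at least $3/\eps$.
If $18\ell^2|K|\le n$, then $V$ contains a $5\eps$-copy of $K$.
\end{lemma}

\begin{proof}
Consider the offsets $2,3,4,6,8,12,\dots$, that is, the numbers $2\cdot2^j$ and $3\cdot2^j$ for $j\in\NN$.
Each is at most $3/2$ times the previous one, and $2\ell-2$ of them are below $Q$.
Let $A$ consist of $0$, $Q$, the set $K$, and all sums below $Q$ of a point of $K$ and an offset.
Then $|A|\le2+(2\ell-1)|K|\le2\ell|K|$, so Lemma~\ref{lem:rigid} gives a map $f$.

Fix $a\in K$.
List the sums below $Q$ of $a$ and an offset in increasing order.
Append copies of $Q$ to obtain a sequence $a_1\le\dots\le a_n=Q$.
Then $a_1=a+2$ and $a_{i+1}-a\le\frac32(a_i-a)$.
Put $\gamma:=f(a)/Q$ and $y_i:=f(a_i)/Q\in U$.
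By~\eqref{eq:chord},
\[
y_{i+1}-\gamma\le\frac32\cdot\frac{1+4\eps}{1-4\eps}\,(y_i-\gamma)\le2(y_i-\gamma).
\]
That is, $(\gamma+y_{i+1})/2\le y_i$ for all $i<n$.
Also $y_n\ge1$.

Initially $x(i)\le y_i$ for all $i$.
Since $y_i\in U$, every step taken while $x(1)\le\gamma$ preserves these inequalities.
The run ends with $x(1)\ge1>\gamma$.
Hence the first value of $x(1)$ above $\gamma$ lies in $(\gamma,y_1]$.
Let $g(a)\in V$ be $Q$ times this value.
Then $0<g(a)-f(a)\le2(1+4\eps)\le3$.
For $a<a'$ in $K$, we obtain
\[
|g(a')-g(a)-(a'-a)|\le4\eps(a'-a)+3\le5\eps(a'-a).
\]
\qed\end{proof}

\subsection{Sets That Contain All Cubes}

The \emph{cube} $K(r_1,\dots,r_d)$ is the set of all subset sums of $r_1,\dots,r_d$.

\begin{lemma}\label{lem:cubes}
Let $0<\eta<1/2$, and let $t$ be a positive integer.
Let $R_1,\dots,R_d$ be sets of $t^2$ positive numbers each, such that:
\begin{enumerate}
\item[(i)] for each $j$, the intervals $I_r:=[(1-2\eta)r,(1+2\eta)r]$ with $r\in R_j$ are disjoint;
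\item[(ii)] $r_1+\dots+r_{j-1}\le\eta r_j/2$ for all $j$ and all choices $r_i\in R_i$.
\end{enumerate}
If a finite set $V$ contains an $\eta$-copy of $K(r_1,\dots,r_d)$ for all choices $r_j\in R_j$, then $|V|\ge(t/2)^d$.
\end{lemma}

\begin{proof}
We choose lengths $r_j\in R_j$ and sets $V=V_0\supseteq V_1\supseteq\dots\supseteq V_d$ such that $|V_j|\le2|V_{j-1}|/t$ and
\begin{equation}\label{eq:pierce}
V_j\cap[v,v']\ne\emptyset\quad\text{whenever } v,v'\in V_{j-1}\text{ and } v'-v\in I_{r_j}.
\end{equation}
Number the points of $V_{j-1}$ in increasing order, starting from one.
Call a pair $v<v'$ \emph{short} if its indices differ by less than $t$.
There are at most $t|V_{j-1}|$ short pairs.
By (i), there is $r_j\in R_j$ such that at most $|V_{j-1}|/t$ short pairs have their difference in $I_{r_j}$.
Let $V_j$ consist of the left ends of these pairs and of all points whose index is a multiple of $t$.
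The size bound holds.
Every pair that is not short spans an index that is a multiple of $t$, so~\eqref{eq:pierce} holds too.

Now let $g$ give an $\eta$-copy of $K(r_1,\dots,r_d)$ in $V$, and put $\rho_j:=r_1+\dots+r_j$.
We show by induction on $j$ that $V_j$ meets $[g(a),g(a+\rho_j)]$ for every $a\in K(r_{j+1},\dots,r_d)$.
For $j=0$, this says that $g(a)\in V$.
For $j\ge1$, the induction hypothesis gives points $v,v'\in V_{j-1}$ with
\[
g(a)\le v\le g(a+\rho_{j-1})\qquad\text{and}\qquad g(a+r_j)\le v'\le g(a+\rho_j).
\]
Hence $(1-\eta)(r_j-\rho_{j-1})\le v'-v\le(1+\eta)(r_j+\rho_{j-1})$.
By (ii), $v'-v\in I_{r_j}$, and~\eqref{eq:pierce} completes the induction.
In particular $V_d$ is nonempty, so $1\le(2/t)^d|V|$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Put
\[
\eta:=5\eps\le1/20,\qquad t:=\Bigl\lceil\sqrt{n^{1/4}/\eps}\,\Bigr\rceil,\qquad d:=\lfloor(\log n)/3\rfloor .
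\]
Define integers $\lambda_1:=\lceil3/\eps\rceil$ and $\lambda_{i+1}:=\lceil(1+5\eta)\lambda_i\rceil$, and put $Z:=\lambda_{t^2}$.
Since $\eta\lambda_i\ge1$, we have $\lambda_{i+1}\le(1+6\eta)\lambda_i$.
Therefore $\log Z=O(\log(1/\eps)+\eps t^2)=O(n^{1/4})$, with absolute constants.
Let
\[
R_j:=\{\lambda_iZ^{j-1}:1\le i\le t^2\}\qquad(1\le j\le d).
\]
Condition (i) of Lemma~\ref{lem:cubes} holds because $(1+2\eta)/(1-2\eta)<1+5\eta$.
Condition (ii) holds because $r_1+\dots+r_{j-1}\le2Z^{j-1}$, while $\eta r_j\ge\eta\lambda_1Z^{j-1}\ge15Z^{j-1}$.

Two distinct subset sums differ by at least $r_j-(r_1+\dots+r_{j-1})$ for some $j$.
This is at least $\lambda_1\ge3/\eps$.
Each cube lies in $[0,2Z^d]$.
Put $\ell:=\lceil d\log Z\rceil+3$ and $Q:=2^\ell$, so that each cube, shifted by $Q/4$, lies in $[Q/4,Q/2]$.
Moreover, $18\ell^22^d=O(n^{5/6}\log^2n)$, which is at most $n$ for large $n$.

Fix a run, and let $V$ be as in Lemma~\ref{lem:visit}.
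By that lemma, $V$ contains an $\eta$-copy of each shifted cube, and hence of each cube.
By Lemma~\ref{lem:cubes}, $|V|\ge(t/2)^d$.
Since $t\ge(n/\eps)^{1/8}$, this is at least $(n/\eps)^{c\log n}$ for an absolute $c>0$ and all large $n$.
\qed\end{proof}

\section{Restarted Value Iteration for MDPs}
\label{sec:restart}

By Theorem~\ref{thm:lower}, a fixed grid cannot avoid the factor $(1/\eps)^{\Omega(\log n)}$.
For MDPs we avoid it by iterative refinement: after each round, the grid is recentered at the current certificate and shrunk by half.

\begin{theorem}\label{thm:restart}
Consider a halting MDP that is an $(n,\delta)$-game with weights in $[0,1]$, and let $0<\eps\le1/2$.
Restarted runs of Algorithm~\ref{alg:main} compute a vector within additive error $\eps$ of the value using $(n\log(2/\delta))^{O(\log n)}\log(1/\eps)$ Bellman updates.
\end{theorem}

\begin{proof}
Let $U$ be the sparse grid with both error parameters equal to $1/4$.
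Its size is $(n\log(2/\delta))^{O(\log n)}$.
By Lemma~\ref{lem:equal}, $\val\le H$.

\emph{Minimizing controller.}
We maintain a lower certificate $x$ and a number $D$ with $\val-x\le D$.
Initially $x=0$ and $D=H$.
Define
\[
B'(e):=\bigl(B(x+De)-x\bigr)/D .
\]
This is the Bellman operator of an MDP $G'$ with the same graph and probabilities, and with the following weights.
An edge out of a decision state has weight $(w(s,s')+x(s')-x(s))/D$.
A target $s$, and every edge out of a probabilistic state $s$, has weight $(B(x)(s)-x(s))/D$.
All these weights are nonnegative because $x\le B(x)$.

The vector $e^*:=(\val-x)/D\in[0,1]^S$ is a fixpoint of $B'$.
Since $G'$ is halting, Lemma~\ref{lem:sound} shows that $e^*$ is its value.
The weights of $G'$ may exceed one, but its values are at most $H$, which is all that the proof of Theorem~\ref{thm:upper} requires.
Hence $\Down(G',U)$ returns a vector $e$ with $e\le B'(e)$ and $e^*-1/2\le e\le e^*$.
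Then $x+De$ is a lower certificate of the original MDP with error at most $D/2$.
We replace $x$ by it and halve $D$.

\emph{Maximizing controller.}
We maintain an upper certificate $x$ with $x-\val\le D$.
Initially $x=\Up(G,U)$ and $D=H$.
Extend $B$ to real vectors by the same formula, and define $B'(e):=(x-B(x-De))/D$.
This is again the Bellman operator of a halting minimizing MDP $G'$.
Its weights are $(x(s)-w(s,s')-x(s'))/D$ at decision states and $(x(s)-B(x)(s))/D$ elsewhere, and they are nonnegative.
Its value is $(x-\val)/D\in[0,1]^S$.
For $e=\Down(G',U)$, the vector $x-De$ is an upper certificate with error at most $D/2$.

In both cases, evaluating $B'$ at a state takes one Bellman update of the original MDP.
Each round uses $O(n^2|U|)$ Bellman updates, and $\lceil\log(H/\eps)\rceil$ rounds suffice.
\qed\end{proof}

\section{Conclusion and Future Works}

Verified guesses need exponentially fine resolution, but only around quasi-polynomially many points, and these points can be chosen before the model is known.
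Rounding up to them makes ordinary VI quasi-polynomial for inverse-polynomial error, also on turn-based stochastic games.
For fair coins and the range of errors in Theorem~\ref{thm:lower}, no fixed grid improves on this by more than a constant factor in the exponent.

Several questions remain.
The restarts do not extend directly to two controllers, because the shifted weights can then be negative.
The lower bound does not cover grids that adapt during the run, and we do not know whether a local adaptive rounding rule can achieve polynomially many updates.
Finally, our results are worst-case bounds and we report no experiments.
The output of $\Up$ is a valid upper bound on every grid, so an implementation can safely start with very few nonzero digits and add more as needed.

\begin{thebibliography}{99}

\bibitem{Conc26}
Approximating the values of concurrent stochastic games in polynomial time. Preprint, arXiv:2612.28612 (2026)

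\bibitem{AC26}
Asadi, A., Chatterjee, K.: The computational complexity of concurrent stochastic games: Exact value and approximation. arXiv:2611.30447 (2026)

\bibitem{BCC03}
Blanchet, B., Cousot, P., Cousot, R., Feret, J., Mauborgne, L., Min\'e, A., Monniaux, D., Rival, X.: A static analyzer for large safety-critical software. In: PLDI (2003)

\bibitem{CH08}
Chatterjee, K., Henzinger, T.A.: Value iteration. In: 25 Years of Model Checking. Springer (2008)

\bibitem{CJSS25}
Chatterjee, K., JafariRaviz, M., Saona, R., Svoboda, J.: Value iteration with guessing for Markov chains and Markov decision processes. In: TACAS (2025). arXiv:2505.06769

\bibitem{CQSWWZ25}
Chatterjee, K., Quatmann, T., Sch\"affeler, M., Weininger, M., Winkler, T., Zilken, D.: Fixed point certificates for reachability and expected rewards in MDPs. In: TACAS (2025)

\bibitem{CFKPS13}
Chen, T., Forejt, V., Kwiatkowska, M., Parker, D., Simaitis, A.: Automatic verification of competitive stochastic systems. Formal Methods in System Design \textbf{43}(1) (2013)

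\bibitem{CLY24}
Chen, X., Li, Y., Yannakakis, M.: Computing a fixed point of contraction maps in polynomial queries. In: STOC (2024)

\bibitem{CDFJLP19}
Czerwi\'nski, W., Daviaud, L., Fijalkow, N., Jurdzi\'nski, M., Lazi\'c, R., Parys, P.: Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In: SODA (2019)

\bibitem{DG09}
Dai, D., Ge, R.: New results on simple stochastic games. In: ISAAC (2009)

\bibitem{FGO20}
Fijalkow, N., Gawrychowski, P., Ohlmann, P.: Value iteration using universal graphs and the complexity of mean payoff games. In: MFCS (2020)

\bibitem{HM18}
Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs. Theoretical Computer Science \textbf{735} (2018)

\bibitem{Har22}
Hartmanns, A.: Correct probabilistic model checking with floating-point arithmetic. In: TACAS (2022)

\bibitem{HK20}
Hartmanns, A., Kaminski, B.L.: Optimistic value iteration. In: CAV (2020)

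\bibitem{JL17}
Jurdzi\'nski, M., Lazi\'c, R.: Succinct progress measures for solving parity games. In: LICS (2017)

\bibitem{OAI26}
OpenAI: Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math (2026)

\bibitem{QK18}
Quatmann, T., Katoen, J.P.: Sound value iteration. In: CAV (2018)

\bibitem{She97}
Shewchuk, J.R.: Adaptive precision floating-point arithmetic and fast robust geometric predicates. Discrete \& Computational Geometry \textbf{18}(3) (1997)

\bibitem{SF26}
Soleymani, A., Farina, G.: A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122 (2026)

\bibitem{ZP96}
Zwick, U., Paterson, M.: The complexity of mean payoff games on graphs. Theoretical Computer Science \textbf{158} (1996)

\end{thebibliography}

\end{document}
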